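\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rl}{\underline{\rho}}
\newcommand{\ru}{\overline{\rho}}

\begin{document}
\title{A Short Convergence Proof for Federated Learning with Biased Client Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) systems usually train with a subset of the clients in each round, and the rule that picks this subset may be biased. In their study of selection based on Age of Information (AoI), Javani and Wang bound the error of federated averaging under an arbitrary selection policy by an $O(1/T)$ term plus a bias that depends on the selection skew. This paper gives a short, self-contained proof of their theorem. Earlier proofs of bounds of this type follow the averaged model and control its distance from the local models. We remove the average at the outset by convexity. What remains is the standard one-step inequality for stochastic gradient descent on a single client, followed by a scalar induction. The resulting bound is at least as strong in every term. It involves neither the number of selected clients nor the variance of the aggregation weights, and it allows the number of selected clients to be random.
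\end{abstract}

\section{Introduction}
In federated averaging (FedAvg) \cite{mcmahan}, a server sends a model to several clients, each of them runs $K$ steps of stochastic gradient descent (SGD) on its own data, and the server averages the results. Limited bandwidth means that only some clients can take part in a round. When they are chosen according to their losses or to the time since their last update, the aggregate need not point toward the minimizer of the global loss, even on average.

Javani and Wang \cite{jw} study selection based on Age of Information (AoI). Their main result \cite[Theorem~2]{jw} is a convergence bound for smooth, strongly convex losses that covers every selection policy and allows random aggregation weights. Its proof adapts that of Cho, Wang and Joshi \cite{cho}. It expands the squared error of the aggregated update, and then uses four lemmas to estimate seven intermediate quantities.

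Most of that work is caused by expanding an average over clients, and it can be avoided. Our proof rests on two observations.
\begin{itemize}
\item \textbf{Clients Can Be Treated Separately:} The squared error of the aggregate is at most the weighted mean of the squared errors of the local models. If this is used first, no local model ever has to be compared with another or with their average.
\item \textbf{Local Training Acts as One Step:} The $K$ steps of size $\eta$ taken by one client satisfy the usual inequality for a single subgradient step of size $K\eta$. That inequality evaluates the local loss only at the current global model and at the global optimum, where the selection skew applies directly.
\end{itemize}
These give a scalar recursion that we solve by induction. We obtain the theorem of \cite{jw} with its stated learning rate and constants (Theorem~\ref{th:jw}) as a consequence of a sharper bound (Theorem~\ref{th:main}). The Appendix contains the whole proof and invokes no result from the cited papers.

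\section{Related Work}
Stich \cite{stich} analyzes local SGD through a virtual sequence of averaged iterates, together with a bound on the deviation of the local iterates from it. Li et al.\ \cite{li} apply this method to FedAvg with heterogeneous data and unbiased sampling. Fraboni et al.\ \cite{fraboni} relate the convergence of FedAvg to the variance and covariance of the aggregation weights.

The closest results to ours are \cite{cho}, \cite{mansour} and \cite{jw}. The selection skew, and the form of the bound as a vanishing term plus a bias, are due to \cite{cho}, where the learning rate decays at every local step. Ben Mansour et al.\ \cite{mansour} adapt that analysis to general aggregation weights, and \cite{jw} treats random weights with a learning rate that is constant within a round. All three arguments follow the averaged model. They need a bound on its discrepancy from the local models, and they use smoothness to trade gradient norms for loss gaps. Neither ingredient appears in our proof.

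More recent analyses of partial participation give guarantees of other kinds. Rahimi and Kalogerias \cite{rahimi} obtain an $O(1/\sqrt{T})$ rate for the objective induced by a stationary participation law. Xu et al.\ \cite{xu} bound the average squared gradient norm under biased scheduling, and Wang et al.\ \cite{abc} study uniform sampling under a general variance condition.

The tools that we use are known. Lemma~\ref{lem:local} is a stochastic, strongly convex version of the estimate of Nedi\'c and Bertsekas for one cycle of the incremental subgradient method \cite[Lemma~2.1]{nb}; see \cite{ram} for that method with stochastic errors, and \cite{string} for averages of parallel incremental runs. Qin, Etesami and Uribe \cite{qin} deduce global progress directly from the progress of individual clients, under an interpolation assumption that gives all clients a common minimizer. The convexity inequality with which we begin also occurs as \cite[Lemma~4]{jw}, where it is applied after the expansion to collect the strong convexity terms. The final induction is the standard one, as in \cite{li,cho}. Our contribution is to show that these tools, applied in this order, suffice for the selection skew bound.

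\section{System Model}
\subsection{Problem Setting}
We work in the setting of \cite{jw}. There are $n$ clients with losses $F_i:\mathbb{R}^d\to\mathbb{R}$ and importances $q_i\ge0$ that sum to one. The global loss is $F=\sum_i q_iF_i$. We write $\theta^*$ and $\theta_i^*$ for the minimizers of $F$ and $F_i$, and $F^*$ and $F_i^*$ for the minimum values. Training starts from a fixed model $\theta^0$.

{\bf Local update.} In round $t$, every client $i$ in the selected set $S$ starts from $y_{i,0}^t=\theta^t$ and computes
\begin{equation}
y_{i,k+1}^t=y_{i,k}^t-\eta_t\,g_{i,k}^t,\qquad 0\le k<K,
\end{equation}
where $g_{i,k}^t$ is the stochastic gradient of $F_i$ at $y_{i,k}^t$ on a fresh mini-batch.\footnote{The text and notation table of \cite{jw} specify $K$ local steps, although one displayed sum there runs from $0$ to $K$. If $K+1$ steps are meant, Theorem~\ref{th:main} with $K+1$ in place of $K$ still implies \eqref{eq:jw}, by the same comparison of terms.}

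{\bf Global aggregation.} The server forms the convex combination
\begin{equation}
\theta^{t+1}=\sum_{i\in S}\omega_i\,y_{i,K}^t,\qquad \omega_i\ge0,\quad\sum_{i\in S}\omega_i=1.\label{eq:agg}
\end{equation}
We set $\omega_i=0$ for $i\notin S$.

\subsection{Client Selection Policy}
Before local training in round $t$, the policy draws $S$ and the weights. We denote by $h$ its state, which stands for the pair $(h,h')$ of \cite{jw} and may contain the model, the ages of the clients and the set $S$ itself. The state records everything that the policy uses, so given $h$ the weights are independent of $\theta^t$. Let $\bar\omega_i(h,t)$ be the mean of $\omega_i$ in round $t$ given $h$. These means are nonnegative and sum to one. The random, probabilistic and Markov policies of \cite{jw} all have this form.

\section{Convergence Analyses}
This section states the assumptions, the theorem of \cite{jw}, and the sharper bound from which it follows.

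\subsection*{Assumptions and Definitions}
\begin{assump}\label{as:1}
Each $F_i$ is $L$-smooth: for all $u,v$,
\[
F_i(v)\le F_i(u)+\langle\nabla F_i(u),v-u\rangle+\tfrac L2\|v-u\|^2.
\]
\end{assump}
\begin{assump}\label{as:2}
Each $F_i$ is $\mu$-strongly convex: for all $u,v$,
\[
F_i(v)\ge F_i(u)+\langle\nabla F_i(u),v-u\rangle+\tfrac\mu2\|v-u\|^2.
\]
\end{assump}
\begin{assump}\label{as:3}
Given everything that precedes the draw of its mini-batch, $g_{i,k}^t$ has mean $\nabla F_i(y_{i,k}^t)$ and variance at most $\sigma^2$.
\end{assump}
\begin{assump}\label{as:4}
Under the same conditioning, $\|g_{i,k}^t\|^2$ has mean at most $G^2$.
\end{assump}

Averaging Assumptions \ref{as:1} and \ref{as:2} at $u=\theta^*$ with the weights $q_i$ gives
\begin{equation}
\tfrac\mu2\|\theta-\theta^*\|^2\le F(\theta)-F^*\le\tfrac L2\|\theta-\theta^*\|^2.\label{eq:quad}
\end{equation}

\begin{defn}[Objective Gap and Selection Skew \cite{cho,jw}]
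Let $\Gamma=F^*-\sum_iq_iF_i^*\ge0$ and
\[
\rho(h,t;\theta)=\frac{\sum_i\bar\omega_i(h,t)\,(F_i(\theta)-F_i^*)}{F(\theta)-F^*+\Gamma}.
\]
Set $\rl=\inf_{h,t,\theta}\rho(h,t;\theta)$ and $\ru=\sup_{h,t}\rho(h,t;\theta^*)$.
\end{defn}

The bounds below divide by $\rl$, so we take $\rl>0$. All that we use from the definition is that $\rl\le\ru$ and that, for all $h,t,\theta$,
\begin{align}
\sum_i\bar\omega_i(h,t)\,(F_i(\theta)-F_i^*)&\ge\rl\,(F(\theta)-F^*+\Gamma),\label{eq:low}\\
\sum_i\bar\omega_i(h,t)\,(F_i(\theta^*)-F_i^*)&\le\ru\,\Gamma.\label{eq:up}
\end{align}
If $\Gamma=0$, the ratio at $\theta^*$ is undefined, and any constants with these properties may be used. Finally, $\Sigma\ge0$ denotes $\sum_i\operatorname{Var}[\omega_i]$, maximized over the rounds.

\begin{theorem}[Javani and Wang {\cite[Theorem~2]{jw}}]\label{th:jw}
Let Assumptions \ref{as:1}--\ref{as:4} hold, with $K\ge2$ and $m$ clients selected per round. Take $\eta_t=\frac1{\mu(t+\gamma)}$ with $\gamma=\frac{4K(K+1)L}{\mu}$. Then, for every selection policy and every $T\ge0$,
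\begin{align}
&\E[F(\theta^T)]-F^*\le\frac{L}{2(T+\gamma)}\bigg[\gamma\|\theta^0-\theta^*\|^2\notag\\
&\quad+\frac{16G^2Km^2(K+1)(\Sigma+1)+mK\sigma^2}{\rl(K-1)\mu^2}\notag\\
&\quad+\frac{6L\Gamma}{(K-1)\mu^2}\bigg]+\frac{KL\Gamma}{(K-1)\mu}\Big(\frac{\ru}{\rl}-1\Big).\label{eq:jw}
\end{align}
\end{theorem}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:1}--\ref{as:4} hold, with $K\ge1$. Take $\eta_t=\frac1{\mu(t+\gamma)}$ with any $\gamma\ge1+KL/\mu$. Then, for every selection policy and every $T\ge0$,
\begin{equation}
\E[F(\theta^T)]-F^*\le\frac{L\psi}{2(T+\gamma)}+\frac{L\Gamma}{\mu}\Big(\frac{\ru}{\rl}-1\Big),\label{eq:main}
\end{equation}
where
\[
\psi=\max\Big\{\gamma\|\theta^0-\theta^*\|^2,\ \frac{KG^2}{\rl\,\mu^2}\Big\}.
\]
\end{theorem}

\textbf{Remark 1.} The bound \eqref{eq:main} does not contain $m$, $\Sigma$ or $\sigma$, so the growth of \eqref{eq:jw} in these parameters comes from the method of proof. They may still affect the true error, because our first step gives up any variance reduction due to averaging. Theorem~\ref{th:main} also lets the size of the nonempty set $S$ be random, as it is under the Markov policy of \cite{jw}.

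\textbf{Remark 2.} A strongly convex function cannot have bounded gradients on all of $\mathbb{R}^d$ \cite{nguyen}. We have therefore imposed Assumption~\ref{as:4} only at the points that the algorithm visits, which is weaker than the uniform bound in \cite{jw}. It holds, for example, for the sample losses $\frac\mu2\|\theta-x\|^2$ on finite datasets, since all iterates then stay in the convex hull of $\theta^0$ and the data.

\textbf{Remark 3.} The weights of a round are fixed before its mini-batches are drawn. This is implicit in \cite{jw}, where the weighted gradient noise is given mean zero, and Theorem~\ref{th:jw} is false without it. To see this, let two clients each hold the data $\{-1,1\}$, with sample loss $\frac12(\theta-x)^2$ and batch size one. Then $\Gamma=0$ and $\rl=\ru=1$, so the right side of \eqref{eq:jw} tends to zero. Give all the weight to the client whose last sample is larger, and to the first client in a tie. Then $\E[\theta^{t+1}]=(1-\eta_t)^K\E[\theta^t]+\eta_t/2$. Starting from $\theta^0=\frac1{2K}$, Bernoulli's inequality gives $\E[\theta^t]\ge\frac1{2K}$ for all $t$, so the error never falls below $\frac1{8K^2}$.

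\section{Numerical Results}
We report no new experiments. Table~\ref{tab} evaluates the coefficients of the two bounds at $K=5$ and $m=15$, the values used in \cite{jw}. In general, the coefficient of $G^2$ is reduced by the factor $16m^2(\Sigma+1)(K+1)/(K-1)$.

\begin{table}[htbp]
\centering
\caption{Coefficients for $K=5$ and $m=15$. The first four rows are multiplied by $L/(2(T+\gamma))$.}\label{tab}
\begin{tabular}{@{}lcc@{}}
\toprule
Term & Theorem~\ref{th:jw} & Theorem~\ref{th:main}\\
\midrule
$\gamma\|\theta^0-\theta^*\|^2$ & $1$ & $1$\\
$G^2/(\rl\mu^2)$ & $27000\,(\Sigma+1)$ & $5$\\
$\sigma^2/(\rl\mu^2)$ & $18.75$ & $0$\\
$L\Gamma/\mu^2$ & $1.5$ & $0$\\
\midrule
$(L\Gamma/\mu)(\ru/\rl-1)$ & $1.25$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
The convergence theorem of \cite{jw} follows from an estimate for SGD on one client, convexity of the squared norm, and an induction. The selection policy enters only through the two inequalities that define the skew. The same argument improves the constants and removes the weight variance from the bound. Showing that a small weight variance speeds up training under AoI-based selection would therefore require a bound finer than \eqref{eq:main}, one that retains the gain from averaging.

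\appendix
Let $\E_t$ denote expectation given everything that precedes local training in round $t$. Under $\E_t$, the model $\theta^t$, the set $S$ and the weights are constants. All expectations below are finite by Assumptions \ref{as:1} and \ref{as:4}.

\begin{lemma}\label{lem:local}
For every $i\in S$,
\begin{align*}
\E_t\|y_{i,K}^t-\theta^*\|^2&\le(1-\mu\eta_t)\|\theta^t-\theta^*\|^2+K^2\eta_t^2G^2\\
&\quad-2K\eta_t\big(F_i(\theta^t)-F_i(\theta^*)\big).
\end{align*}
\end{lemma}

\begin{proof} (\textbf{Lemma \ref{lem:local}})\\
Write $y_k,g_k,\eta$ for $y_{i,k}^t,g_{i,k}^t,\eta_t$, and let $r_k=\E_t\|y_k-\theta^*\|^2$. Expand the square using Assumptions \ref{as:3} and \ref{as:4}, and then apply Assumption~\ref{as:2} with $u=y_k$ and $v=\theta^*$:
\begin{align*}
r_{k+1}&\le r_k-2\eta\,\E_t\langle\nabla F_i(y_k),y_k-\theta^*\rangle+\eta^2G^2\\
&\le(1-\mu\eta)r_k-2\eta\big(\E_tF_i(y_k)-F_i(\theta^*)\big)+\eta^2G^2.
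\end{align*}
We have $y_k-\theta^t=-\eta\sum_{j<k}g_j$, $\nabla F_i(\theta^t)=\E_tg_0$ and $\|\E_tg_j\|\le G$. Since $F_i$ lies above its tangent plane at $\theta^t$,
\begin{align*}
\E_tF_i(y_k)&\ge F_i(\theta^t)-\eta\sum_{j<k}\langle\E_tg_0,\E_tg_j\rangle\\
&\ge F_i(\theta^t)-k\eta G^2.
\end{align*}
Together these give
\begin{align*}
r_{k+1}-r_k&\le-\mu\eta\,r_k-2\eta\big(F_i(\theta^t)-F_i(\theta^*)\big)\\
&\quad+(2k+1)\eta^2G^2.
\end{align*}
Sum over $0\le k<K$, discard the terms $-\mu\eta\,r_k$ with $k\ge1$, and use $\sum_{k<K}(2k+1)=K^2$.
\end{proof}

\begin{lemma}\label{lem:rho}
The skew satisfies $\rl\le L/\mu$.
\end{lemma}

\begin{proof} (\textbf{Lemma \ref{lem:rho}})\\
By \eqref{eq:quad}, \eqref{eq:low} and Assumption~\ref{as:1} at $u=\theta_i^*$, every $\theta$ satisfies
\[
\tfrac{\mu\rl}{2}\|\theta-\theta^*\|^2\le\max_i\,(F_i(\theta)-F_i^*)\le\tfrac L2\max_i\|\theta-\theta_i^*\|^2.
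\]
Divide by $\|\theta\|^2$ and let $\|\theta\|\to\infty$.
\end{proof}

\begin{proof} (\textbf{Theorem \ref{th:main}})\\
Put
\[
\Delta_t=\E\|\theta^t-\theta^*\|^2,\quad a=K\rl,\quad b=\frac{2\Gamma}{\mu}\Big(\frac{\ru}{\rl}-1\Big)\ge0.
\]
By \eqref{eq:agg} and convexity of the squared norm,
\[
\|\theta^{t+1}-\theta^*\|^2\le\sum_{i\in S}\omega_i\|y_{i,K}^t-\theta^*\|^2.
\]
Apply $\E_t$ and Lemma~\ref{lem:local}, and then take the full expectation:
\begin{align}
\Delta_{t+1}&\le(1-\mu\eta_t)\Delta_t+K^2\eta_t^2G^2\notag\\
&\quad-2K\eta_t\,\E\sum_i\omega_i\big(F_i(\theta^t)-F_i(\theta^*)\big).\label{eq:round}
\end{align}
In the last expectation, conditioning on $h$ and $\theta^t$ replaces $\omega_i$ by $\bar\omega_i(h,t)$. Subtracting \eqref{eq:up} from \eqref{eq:low} and using \eqref{eq:quad} shows that this expectation is at least
\[
\rl\,\big(\E[F(\theta^t)]-F^*\big)-(\ru-\rl)\Gamma\ \ge\ \tfrac{\mu\rl}{2}(\Delta_t-b).
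\]
Let $s=t+\gamma$, so that $\mu\eta_t=1/s$ and $K^2\eta_t^2G^2\le a\psi/s^2$. Then \eqref{eq:round} yields
\begin{equation}
\Delta_{t+1}\le\Big(1-\frac{1+a}{s}\Big)\Delta_t+\frac as\Big(b+\frac\psi s\Big).\label{eq:rec}
\end{equation}
The coefficient of $\Delta_t$ is nonnegative, because $s\ge1+KL/\mu\ge1+a$ by Lemma~\ref{lem:rho}.

We claim that $\Delta_t\le b+\psi/(t+\gamma)$ for all $t$. For $t=0$ this holds by the choice of $\psi$. If it holds for $t$, then \eqref{eq:rec} gives
\[
\Delta_{t+1}\le\Big(1-\frac1s\Big)\Big(b+\frac\psi s\Big)\le b+\frac{\psi}{s+1},
\]
which proves the claim. By \eqref{eq:quad}, $\E[F(\theta^T)]-F^*\le\frac L2\Delta_T$, and \eqref{eq:main} follows.
\end{proof}

\begin{proof} (\textbf{Theorem \ref{th:jw}})\\
Since $L\ge\mu$, we have $4K(K+1)L/\mu\ge1+KL/\mu$, so Theorem~\ref{th:main} applies. The bracket in \eqref{eq:jw} is at least $\psi$, because its terms are nonnegative and $16m^2(K+1)(\Sigma+1)\ge K-1$. The last term of \eqref{eq:jw} is $K/(K-1)$ times the nonnegative last term of \eqref{eq:main}. Hence \eqref{eq:main} implies \eqref{eq:jw}.
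\end{proof}

\end{document}
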